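# A Sharp Square-Root Law for Modality Selection under Approximate Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. [2022] analyze modality selection under two assumptions: disjoint sets of modalities share at most $\epsilon$ nats given the label, and at most $\epsilon$ nats marginally. The first yields the greedy guarantee $(1-1/e)\mathrm{OPT}_q-q\epsilon$ at budget $q$, and the two together make Shapley values easy to approximate. We determine how far the selection guarantee can be improved under both assumptions when the label has $K$ classes. The factor $1-1/e$ and the dependence on $q$ can be removed together, but only at the price of a square root. The worst-case regret of greedy selection over all budgets is $(1+o(1))\sqrt{32(K-1)\epsilon}$ as $\epsilon\to0$.

The reason is a lower bound on the dependence among informative modalities. However many modalities there are, $O(\min\{K^2,K\ln^2(e/\epsilon)\})$ of them carry all but $O(\ln(1+\sqrt{K\epsilon}))$ of the information about the label. Explicit examples show that this error has the optimal order for every $K$ and every $\epsilon\le1$. The proof combines a new information inequality with the Borsuk–Ulam theorem.

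## 1 Introduction

A multimodal learner often has more sources of data than it can afford to use. Modality selection asks for $q$ of them that predict a label $Y$ as well as possible. Under cross-entropy loss, the utility of a set $S$ of modalities is the mutual information $I(S;Y)$.

Cheng et al. [2022] study this problem for approximately independent modalities. Under $\epsilon$-approximate conditional independence, they prove that greedy selection obtains at least $(1-1/e)\mathrm{OPT}_q-q\epsilon$. They then add $\epsilon$-approximate marginal independence, under which the utility is nearly additive and each Shapley value is within $\epsilon$ of the utility of its modality. The errors in these statements accumulate as modalities are added. Since the utility is at most $\ln K$, the greedy guarantee is void once $q\epsilon\ge\ln K$.

We ask what the best guarantee is that holds at every budget. The answer comes from a conflict between the two assumptions. Conditionally independent modalities that describe the same aspect of the label are marginally correlated, and a label with $K$ classes has only $K-1$ linearly independent aspects. So the two assumptions limit how much information can be spread over many modalities. We find this limit, including its leading constant. Our contributions are as follows.

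- We prove an information inequality for arbitrary finite random variables. For binary $Y$ it gives $I(A;Y)\,I(B;Y)\le4\,[I(A;B)+I(A;B\mid Y)]$, and the constant 4 is optimal.
- We show that under both assumptions the Shapley values outside the top $\binom K2$ sum to at most $4\ln(1+\sqrt{2(K-1)\epsilon})+2\epsilon$. Up to a constant factor, the same holds outside the top $O(K\ln^2(e/\epsilon))$. For binary labels, the main setting of Cheng et al., a single modality is therefore within $\sqrt{32\epsilon}+3\epsilon$ of all modalities together.
- We construct matching examples. They identify $\sqrt{32(K-1)\epsilon}$ as the asymptotic worst-case regret of both algorithms that Cheng et al. evaluate.

## 2 Preliminaries

### 2.1 Notation and Setup

An *instance* consists of modalities $V=\{X_1,\dots,X_k\}$ with finite alphabets and a label $Y$ with at most $K\ge2$ values. The number $k$, the alphabets and the law $\pi$ of $Y$ are unrestricted. Information is measured in nats. We write
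$$d=K-1,\qquad f(S)=I(S;Y),\qquad \mathrm{OPT}_q=\max_{|S|\le q}f(S).$$
The two assumptions of Cheng et al. [2022] are the following.

**Assumption 1 (conditional).** $I(S;S'\mid Y)\le\epsilon$ for all disjoint $S,S'\subseteq V$.

**Assumption 2 (marginal).** $I(S;S')\le\epsilon$ for all disjoint $S,S'\subseteq V$.

An instance that satisfies both is an *$\epsilon$-instance*. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

### 2.2 Selection Algorithms

*Greedy selection* starts from the empty set and repeatedly adds a modality with the largest gain in $f$. *Marginal ranking* takes the $q$ modalities with the largest $I(X_i;Y)$. It is the form in which Cheng et al. implement ranking by Marginal Contribution Feature Importance (MCI). We write $S_q$ for the output of either algorithm at budget $q\le k$.

We study two worst-case quantities:
$$\mathrm{Gap}(K,\epsilon,q)=\sup\,\big[f(V)-\mathrm{OPT}_q\big],\qquad \mathrm{Reg}(K,\epsilon)=\sup\,\max_{q\le k}\big[\mathrm{OPT}_q-f(S_q)\big].$$
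Both suprema range over $\epsilon$-instances. The first is the loss that budget $q$ forces on every algorithm. The second is the best budget-free guarantee for the given algorithm. Every statement about $\mathrm{Reg}$ below holds for each of the two algorithms, with any tie-breaking rule.

### 2.3 Feature Importance Scores

The Shapley value $\phi_i\ge0$ is the mean gain in $f$ when $X_i$ is added to its predecessors in a uniformly random ordering of $V$. We index the modalities so that $\phi_1\ge\phi_2\ge\cdots$, and put $\phi_i=0$ for $i>k$. Let
$$\phi(S)=\sum_{X_i\in S}\phi_i,\qquad T_q=\sum_{i>q}\phi_i .$$
Note that $\phi(V)=f(V)$.

## 3 Limits of Modality Selection

Section 3.1 gives the information inequality, Section 3.2 uses it to bound the tail $T_q$, and Section 3.3 determines $\mathrm{Gap}$ and $\mathrm{Reg}$. The proofs are in the appendix.

### 3.1 Utility Function

The utility of a set records how much the set says about $Y$. We refine it to a matrix that also records which aspects of $Y$ the set describes.

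Equip functions on the support of $Y$ with the inner product $\langle u,v\rangle=\sum_y\pi(y)u(y)v(y)$ and its norm $|u|$. The functions of mean zero form a space of dimension at most $d$. We write vectors and matrices in an orthonormal basis of this space, and $\|\cdot\|$ denotes the Frobenius norm.

**Definition 1.** For $A\subseteq V$ and a value $a$ of $A$, let $u_a(y)=\Pr(y\mid a)/\pi(y)-1$. The *information matrix* of $A$ is
$$M_A=\mathbb E_a\,F(u_a),\qquad\text{where}\quad F(u)=\frac{2uu^{\top}}{1+\sqrt{1+|u|^2}} .$$
It is positive semidefinite, and we write $\Phi(A)=\operatorname{tr}M_A$.

**Proposition 1.** *In every instance, for all $A,A',B\subseteq V$:*

1. $2(e^{f(A)/2}-1)\le\Phi(A)\le2\sqrt K$. *In particular, $f(A)\le\Phi(A)$.*
2. $\operatorname{tr}(M_AM_B)\le4\,[I(A;B)+I(A;B\mid Y)]$.
3. *If $A\subseteq A'$, then* $\|M_{A'}-M_A\|\le3\,[\Phi(A')-\Phi(A)]$.

So informative sets have large matrices, while disjoint sets in an $\epsilon$-instance have nearly orthogonal matrices. For a binary label the matrices are scalars, which gives the following.

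**Corollary 1.** *For binary $Y$ and any finite random variables $A,B$,*
$$I(A;Y)\,I(B;Y)\le4\,[I(A;B)+I(A;B\mid Y)].$$
*The constant 4 cannot be lowered.*

### 3.2 Modality Importance

A space of dimension $d$ holds few large, nearly orthogonal matrices. To turn this into a bound on the tail, let
$$\Delta=4\ln\big(1+\sqrt{2d\epsilon}\big)+2\epsilon\ \le\ \sqrt{32d\epsilon}+2\epsilon .$$

**Theorem 1.** *In every $\epsilon$-instance, the $q$ modalities with the largest Shapley values have utility at least $f(V)-T_q-\epsilon$. Moreover:*

1. $T_q\le\Delta$ *for* $q\ge\binom K2$.
2. $T_q\le(1+4/t)\Delta$ *for* $q\ge485\,t^4d\ln^2(e/\epsilon)$, *whenever $0<\epsilon\le1$ and $t\ge2$ is an integer.*
3. $T_q\le16d^{3/2}\sqrt\epsilon+3d\epsilon$ *for* $q\ge K-1$.

Theorem 1 can be read as a lower bound on $\epsilon$. With a binary label, if the modalities other than the top one have total Shapley value $T$, then the two assumptions force $\epsilon\ge(1-O(T))\,T^2/32$. The Shapley approximation of Cheng et al. can thus certify a small error only when one modality is nearly sufficient.

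At $\epsilon=0$, part 3 says that at most $K-1$ modalities are informative. Example 3 below shows that this number is exact.

### 3.3 Modality Selection

Since almost all of the utility lies in a few modalities, the errors of the two algorithms stop accumulating after a few steps.

**Corollary 2.** *In every $\epsilon$-instance, for every budget $q$ and every integer $N\ge1$, both algorithms satisfy $f(S_q)\ge\mathrm{OPT}_q-T_N-(2N+1)\epsilon$. In particular,*
$$f(S_q)\ \ge\ \mathrm{OPT}_q-\sqrt{32(K-1)\epsilon}-(K^2+1)\epsilon .$$

The next theorem shows that the leading term cannot be improved.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $K\ge2$, $\epsilon>0$ and $q\ge1$, both $\mathrm{Gap}(K,\epsilon,q)$ and $\mathrm{Reg}(K,\epsilon)$ are at least*
$$\tau(\epsilon)=\max\Big\{\big(1-C(d\epsilon)^{1/4}\big)\sqrt{32d\epsilon},\ \ \ln\big(1+d(1-e^{-\epsilon})\big)\Big\}.$$
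*The bound on $\mathrm{Reg}$ is approached by instances on which $f(S_q)$ tends to zero.*

The last sentence also limits guarantees with a multiplicative factor. If $f(S_q)\ge c\,\mathrm{OPT}_q-\delta$ holds for all $\epsilon$-instances and all budgets, with $c\ge0$, then $\delta\ge c\,\tau(\epsilon)$.

Combining the upper and lower bounds gives our main result.

**Theorem 3.** *Let $K\ge2$ and $0<\epsilon\le1$.*

1. $\mathrm{Gap}(K,\epsilon,q)=\Theta\big(\ln(1+\sqrt{K\epsilon})\big)$ *for every* $q\ge\min\{\binom K2,\ 8000K\ln^2(e/\epsilon)\}$.
2. $\mathrm{Gap}(K,\epsilon,q)=(1+o(1))\sqrt{32(K-1)\epsilon}$ *as $K\epsilon\to0$, uniformly in* $q\ge\binom K2$.
3. $\mathrm{Reg}(K,\epsilon)=(1+o(1))\sqrt{32(K-1)\epsilon}$ *as* $K\epsilon\ln^4(e/\epsilon)\to0$.

The number of classes may be fixed or may grow in both limits. Assumption 2 is essential for the upper bounds. The proof of Theorem 2 also shows that under Assumption 1 alone, the worst-case regret over all budgets is the trivial value $\ln K$ for every $\epsilon>0$.

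## 4 Constructions

The first two examples spread information over $n$ modalities, each of which occasionally rules out a class. Each modality is a string of $b$ bits. Under the base measure $\mu$, all $nb$ bits are independent, and each is 0 with probability $e^{-\lambda/n}$. Let $\mu_j$ be $\mu$ conditioned on bit $j$ of every modality being 0. It is again a product measure.

**Example 1 (large $K\epsilon$).** Take $b=K$ and let $Y$ be uniform on $\{1,\dots,K\}$. Given $Y=j$, draw the modalities from $\mu_j$. They are exactly conditionally independent. This example gives the logarithmic term of $\tau$.

**Example 2 (the constant 32).** Take $b=d$, $0<\lambda\le\ln2$ and $0<w<1$. Put $\zeta=w/d$ and
$$\rho_z=\mu+z\sum_{j=1}^d(\mu_j-\mu)\qquad\text{for } z=\pm\zeta .$$
Each class $j\in\{1,\dots,d\}$ has probability $\theta=2\zeta/(1+w)$ and law $\mu_j$. Class 0 has the remaining probability $(1-w)/(1+w)$ and law $\rho_{-\zeta}$.

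Mixing over the classes correlates the modalities positively. The negative correlation in class 0 cancels about half of this effect, so that both assumptions are nearly tight when $\lambda=w$ is small.

**Example 3 ($K-1$ modalities are needed).** Let $X_1,\dots,X_d$ be independent bits with $\Pr(X_i=1)=1/(K-i+1)$. Let $Y$ be the first index with $X_i=1$, and let $Y=K$ if there is none. Then $Y$ is uniform. Conditioning on $Y=y$ fixes the bits with $i\le y$ and leaves the law of the others unchanged. So this is a $0$-instance, and $f$ is additive.

With $j=K-i+1\ge2$ and $h$ the binary entropy, $f(X_i)=(j/K)\,h(1/j)\ge(2\ln2)/K$. Hence $\mathrm{Gap}(K,0,K-2)\ge(2\ln 2)/K$.

## 5 Related Work

**Modality and Feature Selection.** Krause and Guestrin [2005] showed that $f$ is submodular under exact conditional independence, so that the greedy bound of Nemhauser et al. [1978] applies. Cheng et al. [2022], the closest work to ours, introduced the approximate framework studied here. Amiridi et al. [2020] bound $f$ by a submodular function through a latent variable, and Chierichetti et al. [2020] study additive approximate submodularity for general set functions. Our bounds rest on a different source of structure, the number of classes.

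**Marginal and Conditional Independence.** It is classical that if $A$ and $B$ are independent both marginally and given a binary $Y$, then one of them is independent of $Y$. This property is called weak transitivity [Pearl, 1988], and Corollary 1 is a quantitative form of it. Bounds on information combining [Land et al., 2005, Sutskover et al., 2005] give a product inequality of the same shape for a uniform bit observed through symmetric, exactly conditionally independent channels. He et al. [2021] bound the informativeness of exactly independent signals, with no conditional independence requirement.

Our information matrix is a reweighted version of the second-moment matrix used in local information geometry [Huang et al., 2019]. Its trace is a function of the order-two information of Sibson [1969]. The reweighting is what makes Proposition 1 hold without a weak-dependence approximation.

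**Topological Methods.** Our splitting argument uses the parametrization of Hobby and Rice [1965], familiar from necklace splitting [Alon, 1987] and consensus halving [Simmons and Su, 2003]. Dupré la Tour and Fujii [2025] and Hollender et al. [2025] apply such theorems to non-additive set functions. Haviv [2018] uses the Borsuk–Ulam theorem to bound the dimension in which disjoint sets can be assigned exactly orthogonal vectors. We need an approximate statement of that kind for matrices. Part 3 of Theorem 1 uses the argument of Welch [1974].

## 6 Conclusion

Approximate conditional and marginal independence together confine the information about a $K$-class label to a few modalities, up to an error of order $\ln(1+\sqrt{K\epsilon})$. This fixes the best budget-free guarantee for greedy selection and marginal ranking at $\sqrt{32(K-1)\epsilon}$ for small $\epsilon$.

One question remains open. A budget of exactly $K-1$ gives error $\Theta(\sqrt\epsilon)$ for each fixed $K$, but we obtain the optimal dependence on $K$ only for the larger budgets of Theorem 3. We do not know whether $K-1$ modalities already achieve it.

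## A Preliminary for Missing Proofs

The first lemma extends the singleton bound of Cheng et al. to all sets, by the standard argument for marginal vectors of a submodular function [Shapley, 1971]. Its second statement is theirs.

**Lemma 1.** *In an $\epsilon$-instance, $|\phi(S)-f(S)|\le\epsilon$ for every $S\subseteq V$. Also, $|f(S\cup\{X_i\})-f(S)-f(X_i)|\le\epsilon$ for $X_i\notin S$.*

*Proof.* Fix an ordering, and let $P_i$ be the set of predecessors of $X_i$. The gain of $X_i$ is $H(X_i\mid P_i)-H(X_i\mid P_i,Y)$. By the chain rule, and because conditioning reduces entropy,
$$H(S)-\epsilon\le H(S\mid V\setminus S)\le\sum_{X_i\in S}H(X_i\mid P_i)\le H(S).$$
The same inequalities hold with every entropy also conditioned on $Y$. Subtracting and averaging over orderings gives the first statement. The quantity in the second statement is $|I(X_i;S\mid Y)-I(X_i;S)|$. ∎

For the second lemma, fix integers $1\le m<n$. Let $\Sigma$ be the set of vectors in $\{-1,0,1\}^n$ with at most $m$ zeros. A *chain* is a sequence $s_0,\dots,s_m\in\Sigma$ in which each $s_j$ arises from $s_{j-1}$ by replacing one zero with $\pm1$. We use the Borsuk–Ulam theorem in the form that every continuous odd map $\mathbb S^m\to\mathbb R^m$ has a zero.

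**Lemma 2.** *Let $E$ be a finite-dimensional Euclidean space, and let $g:\Sigma\to E$ satisfy $g(-s)=-g(s)$. Let $\delta$ be the least norm of a convex combination of $g(s_0),\dots,g(s_m)$, taken over all chains.*

1. *If $\dim E\le m$, then $\delta=0$.*
2. *If $\sum_{j=1}^m\|g(s_j)-g(s_{j-1})\|\le\Lambda$ for every chain, then $\delta\le11\,n\Lambda/m^{3/2}$.*

*Proof.* The points of $\Sigma$ are the centers of the faces of $[-1,1]^n$ of dimension at most $m$. The convex hulls of chains are the top simplices of the barycentric subdivision of this $m$-skeleton. Extend $g$ affinely on each simplex. The extension is odd and continuous, and its least norm is $\delta$.

For $\omega\in\mathbb S^m$, cut $[0,n]$ into consecutive intervals of lengths $n\omega_0^2,\dots,n\omega_m^2$, and give interval $j$ the sign of $\omega_j$. Let $x_i(\omega)$ be the integral of the sign over $[i-1,i]$. The map $x$ is odd and continuous. At most $m$ of its coordinates differ from $\pm1$, so it takes values in the $m$-skeleton. Applying the Borsuk–Ulam theorem to $g\circ x$ proves part 1.

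For part 2, assume $\delta>0$. We first count the simplices needed to cover the image of $x$. Given $\omega$, choose $m$ of the intervals $[i-1,i]$ that together contain all the cuts. The remaining unit intervals form at most $m+1$ runs, and the sign is constant on each run. So the image of $x$ is covered by $\binom nm2^{m+1}$ faces of dimension $m$. Each face consists of $2^mm!$ simplices, which gives at most $2(4n)^m$ simplices in total.

Let $\Gamma:E\to\mathbb R^m$ have independent standard Gaussian entries in an orthonormal basis. For every $\Gamma$, the Borsuk–Ulam theorem gives a zero of $\Gamma\circ g$ on one of these simplices. Fix one simplex, with image $\sigma=\operatorname{conv}\{g(s_0),\dots,g(s_m)\}$. We bound the probability that $\ker\Gamma$ meets $\sigma$.

If the vectors $g(s_j)$ are linearly dependent, then $\Gamma$ is almost surely injective on their span. Since $0\notin\sigma$, the probability is zero.

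Otherwise $\ker\Gamma$ meets their span in a uniformly random line. The probability is then $2\operatorname{vol}(\hat\sigma)/\operatorname{vol}(\mathbb S^m)$, where $\hat\sigma$ is the radial projection of $\sigma$ to the unit sphere. This projection has derivative of norm at most $1/\delta$ on $\sigma$. By Hadamard's inequality and the AM–GM inequality,
$$\operatorname{vol}(\hat\sigma)\le\frac1{\delta^m\,m!}\prod_{j=1}^m\|g(s_j)-g(s_{j-1})\|\le\frac1{m!}\Big(\frac\Lambda{m\delta}\Big)^m .$$
Each hemisphere projects onto the unit $m$-ball, which contains a cube of side $2/\sqrt m$. Hence $\operatorname{vol}(\mathbb S^m)\ge2(2/\sqrt m)^m$. A union bound and $m!\ge(m/e)^m$ now give
$$1\le2(4n)^m\Big(\frac{e\Lambda}{2\delta m^{3/2}}\Big)^m .$$
Therefore $\delta\le4e\,n\Lambda/m^{3/2}\le 11\,n\Lambda/m^{3/2}$. ∎

## B Missing Proofs

### Proof of Proposition 1

Put $\ell_a=1+u_a$ and $r_a=|\ell_a|=\sqrt{1+|u_a|^2}$. Then $\operatorname{tr}F(u_a)=2(r_a-1)$, so $\Phi(A)=2\,\mathbb E r_a-2$.

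*Part 1.* Two uses of Jensen's inequality give
$$f(A)=\mathbb E_a\sum_y\Pr(y\mid a)\ln\ell_a(y)\le\mathbb E\ln r_a^2\le2\ln\mathbb E r_a=2\ln\big(1+\Phi(A)/2\big).$$
For the upper bound, $(\mathbb E r_a)^2\le\mathbb E r_a^2=\sum_y\mathbb E[\Pr(y\mid a)^2]/\pi(y)\le K$.

*Part 2.* Let $P$ be the joint law of $(A,B)$, and define
$$Q(a,b)=\sum_y\pi(y)\Pr(a\mid y)\Pr(b\mid y),\qquad R(a,b)=\Pr(a)\Pr(b).$$
Then $D(P\|R)=I(A;B)$. By data processing, $D(P\|Q)\le I(A;B\mid Y)$. By Jensen's inequality,
$$D(P\|Q)+D(P\|R)=-2\,\mathbb E_P\ln\frac{\sqrt{QR}}P\ \ge\ -2\ln\sum\sqrt{QR}\ \ge\ 2-2\sum\sqrt{QR}=\sum\big(\sqrt Q-\sqrt R\big)^2 .$$
Bayes' rule gives $Q/R=\langle\ell_a,\ell_b\rangle=1+x$, where $x=\langle u_a,u_b\rangle$. So the last sum equals $\mathbb E_R\big[x^2/(1+\sqrt{1+x})^2\big]$. Two uses of the Cauchy–Schwarz inequality give
$$\big(1+\sqrt{1+x}\big)^2\le\big(1+\sqrt{r_ar_b}\big)^2\le(1+r_a)(1+r_b).$$
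Consequently
$$I(A;B)+I(A;B\mid Y)\ \ge\ \mathbb E_R\frac{\langle u_a,u_b\rangle^2}{(1+r_a)(1+r_b)}=\frac14\operatorname{tr}(M_AM_B).$$

*Part 3.* Let $u$ move along a line with velocity $v$, and let primes denote derivatives along this line. Put $r=\sqrt{1+|u|^2}$, $c=1/(1+r)$ and $\xi=v-cr'u$. Differentiating $F/2=c\,uu^\top$ twice gives
$$F''/2=2c\,\xi\xi^\top-c^2r''uu^\top .$$
Here $r''\ge0$ and $c^2|u|^2\le1$. Taking traces gives $r''=2c|\xi|^2-c^2r''|u|^2$. Therefore
$$\|F''\|/2\le2c|\xi|^2+c^2r''|u|^2\le3r'' ,$$
that is, $\|F''\|\le3\operatorname{tr}F''$.

It follows that $u\mapsto3\operatorname{tr}F(u)-\operatorname{tr}(GF(u))$ is convex for every symmetric $G$ with $\|G\|\le1$. Since $u_a=\mathbb E[u_{a'}\mid a]$, Jensen's inequality gives
$$\operatorname{tr}\big(G(M_{A'}-M_A)\big)\le3\,[\Phi(A')-\Phi(A)].$$
Maximizing over $G$ completes the proof. ∎

### Proof of Theorem 1

The first statement follows from Lemma 1 and $\phi(V)=f(V)$. We may assume that $Y$ is not constant. Since $T_q$ is non-increasing, it suffices to prove each bound at one index that does not exceed the stated threshold.

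We will use *cyclic blocks*. For $n\ge1$ and $j=1,\dots,n$, let $B_j=\{X_i:i\equiv j \bmod n\}$. Because the Shapley values are sorted,
$$\phi(B_j)\ \ge\ \phi_n+\phi_{2n}+\cdots\ \ge\ \max\{\phi_n,\ T_{n-1}/n\}. \tag{1}$$

**Common setup for parts 1 and 2.** Partition $V$ into $n$ blocks, possibly empty, and fix $1\le m<n$. Suppose that any $n-m$ blocks have total Shapley value at least $W$. We bound $W$, and may assume $W>2\epsilon$. Define $\Psi_0>0$ by
$$W=2\epsilon+4\ln(1+\Psi_0/4). \tag{2}$$
For $s\in\Sigma$, let $s^+$ and $s^-$ be the unions of the blocks with signs $+1$ and $-1$. Lemma 1 gives $f(s^+)+f(s^-)\ge W-2\epsilon$. By Proposition 1(1) and convexity,
$$\Psi(s):=\Phi(s^+)+\Phi(s^-)\ \ge\ 4e^{(f(s^+)+f(s^-))/4}-4\ \ge\ \Psi_0 .$$
We apply Lemma 2 to the odd map
$$g(s)=\frac{M_{s^+}-M_{s^-}}{\Psi(s)} .$$
A convex combination along a chain, with weights $\alpha_j$, has the form $M^+-M^-$, where $M^\pm=\sum_j\alpha_jM_{s_j^\pm}/\Psi(s_j)$. By construction, $\operatorname{tr}(M^++M^-)=1$.

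For all $i,j$, the sets $s_i^+\subseteq s_m^+$ and $s_j^-\subseteq s_m^-$ are disjoint. Proposition 1(2) therefore gives $\operatorname{tr}(M^+M^-)\le8\epsilon/\Psi_0^2$. Now use the identity $\|M^+-M^-\|^2=\|M^++M^-\|^2-4\operatorname{tr}(M^+M^-)$ and the inequality $\|M\|^2\ge(\operatorname{tr}M)^2/d$. They give
$$\delta^2\ \ge\ \frac1d-\frac{32\epsilon}{\Psi_0^2}. \tag{3}$$

**Part 1.** Let $m=\binom K2=d(d+1)/2$. If $k\le m$, then $T_m=0$. Otherwise use $n=k$ singleton blocks and $W=T_m$. The symmetric matrices form a space of dimension at most $m$, so $\delta=0$ by Lemma 2(1). Then (3) gives $\Psi_0\le\sqrt{32d\epsilon}$, and (2) gives $T_m\le\Delta$.

**Part 2.** Let $L=\ln(e/\epsilon)$, $m=\lceil484\,t^3dL^2\rceil$ and $n=tm\le485\,t^4dL^2$. Use the cyclic blocks. By (1), we may take $W=(1-1/t)T_n$. Put $\kappa=(1-1/t)^{-1/2}$. We claim that $\Psi_0\le\kappa\sqrt{32d\epsilon}$.

To prove the claim, we may assume $\Psi_0\ge\sqrt{32d\epsilon}$. Let $s,s'$ be consecutive in a chain. Proposition 1(3) gives $\Psi(s')\ge\Psi(s)$, and together with $\|g(s)\|\le1$ it gives
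$$\|g(s')-g(s)\|\le(3+1)\,\frac{\Psi(s')-\Psi(s)}{\Psi(s')}\le4\ln\frac{\Psi(s')}{\Psi(s)} .$$
We have $\Psi_0\le\Psi\le4\sqrt K$ and $K\le2d$. So the sum along any chain is at most
$$4\ln\big(4\sqrt K/\sqrt{32d\epsilon}\big)\le2L .$$
Lemma 2(2) now gives $\delta^2\le484\,t^2L^2/m\le1/(td)$, and the claim follows from (3).

Since $\ln(1+\kappa x)\le\kappa\ln(1+x)$ for $x\ge0$, equation (2) gives $W\le\kappa\Delta$. Hence $T_n\le\kappa^3\Delta\le(1+4/t)\Delta$, where the last step uses $t\ge2$.

**Part 3.** Fix $n$ with $d<n\le2d$, and let $\beta_n$ be the least Shapley value of the $n$ cyclic blocks. Suppose $\beta_n>\epsilon$. Then $\Phi(B_j)\ge\beta_n-\epsilon>0$ for all $j$. The matrices $N_j=M_{B_j}/\Phi(B_j)$ are positive semidefinite with trace one, so
$$\frac{n^2}d\le\Big\|\sum_jN_j\Big\|^2\le n+\frac{8\epsilon\,n(n-1)}{(\beta_n-\epsilon)^2}.$$
Thus $\beta_n\le\epsilon+4d\sqrt{\epsilon/(n-d)}$, and this also holds if $\beta_n\le\epsilon$. By (1) and $\sum_{j<d}j^{-1/2}\le2\sqrt d$,
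$$T_d=\sum_{n=d+1}^{2d-1}\phi_n+T_{2d-1}\le\sum_{n=d+1}^{2d-1}\beta_n+2d\,\beta_{2d}\le16d^{3/2}\sqrt\epsilon+3d\epsilon .\qquad∎$$

### Proof of Corollary 2

We first show that both algorithms satisfy
$$f(S_p)\ge\sum_{i\le p}\phi_i-2p\epsilon\qquad\text{for all } p\le k. \tag{4}$$
At step $j$ of greedy selection, some $X_i$ with $i\le j$ is still available. By Lemma 1, its gain is at least $f(X_i)-\epsilon\ge\phi_j-2\epsilon$. Summing over $j$ gives (4). For marginal ranking, Lemma 1 gives
$$f(S_p)\ge\sum_{X_i\in S_p}f(X_i)-p\epsilon\ge\sum_{i\le p}f(X_i)-p\epsilon\ge\sum_{i\le p}\phi_i-2p\epsilon .$$

If $q\le N$, then $\mathrm{OPT}_q\le\sum_{i\le q}\phi_i+\epsilon$, so (4) bounds the regret by $(2N+1)\epsilon$. If $q>N$, then
$$f(S_q)\ge f(S_N)\ge f(V)-T_N-2N\epsilon .$$
This proves the first statement. For the second, take $N=\binom K2$, apply Theorem 1(1), and use $K^2-K+3\le K^2+1$. ∎

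### Proof of Theorem 2

For a set $S$ of modalities in Examples 1 and 2, the density of $\mu_j$ with respect to $\mu$ on $S$ is
$$1+U_j^S=e^{\lambda|S|/n}\,\mathbf 1[\text{bit $j$ is 0 throughout } S].$$
Under $\mu$, the variables $U_1^S,\dots,U_b^S$ are independent, with mean zero and variance $v_S=e^{\lambda|S|/n}-1$.

**Step 1: Example 1.** Choose $\lambda$ so that $e^\lambda=1+K(e^\epsilon-1)$, and let $\rho$ be the marginal law of $V$. By Jensen's inequality,
$$D(\rho\|\mu)\le\ln\mathbb E_\mu\big[(d\rho/d\mu)^2\big]=\ln\big(1+(e^\lambda-1)/K\big)=\epsilon .$$
Because $\mu$ is a product measure, $I(S;S')\le D(\rho\|\mu)\le\epsilon$ for disjoint $S,S'$. So this is an $\epsilon$-instance. Since $D(\mu_j\|\mu)=\lambda$ for each $j$,
$$f(V)=\lambda-D(\rho\|\mu)\ge\lambda-\epsilon=\ln\big(1+d(1-e^{-\epsilon})\big).$$

**Step 2: Example 2.** Here $|U_j^S|\le1$, because $\lambda\le\ln 2$. So for $z=\pm\zeta$, the density $1+z\sum_jU_j^S$ of $\rho_z$ on $S$ lies in $[1-w,1+w]$. In particular, $\rho_z$ is a probability measure. The marginal law of $V$ is $\rho_\zeta$, since $\theta-(1-d\theta)\zeta=\zeta$.

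Fix disjoint $S,S'$ and $z=\pm\zeta$. Let $p$ be the density of $\rho_z$ on $S\cup S'$, and let $\bar p$ be the product of its densities on $S$ and on $S'$. From $1+U_j^{S\cup S'}=(1+U_j^S)(1+U_j^{S'})$ we get
$$p-\bar p=z\sum_jU_j^SU_j^{S'}-z^2\sum_{j,l}U_j^SU_l^{S'} .$$
The $d^2$ products $U_j^SU_l^{S'}$ are orthogonal under $\mu$, and each has second moment $v_Sv_{S'}$. By convexity, $v_S\le(|S|/n)(e^\lambda-1)$, so $v_Sv_{S'}\le(e^\lambda-1)^2/4$. Therefore
$$\mathbb E_\mu(p-\bar p)^2=v_Sv_{S'}\,dz^2(1-2z+dz^2)\le\frac{(e^\lambda-1)^2w^2(1+w)^2}{4d}.$$
Taylor's theorem gives $p\ln(p/\bar p)-p+\bar p\le(p-\bar p)^2/(2\min\{p,\bar p\})$, and the minimum is at least $(1-w)^2$. So the mutual information of $S$ and $S'$ under $\rho_z$ is at most
$$\epsilon(\lambda,w)=\frac{(e^\lambda-1)^2w^2(1+w)^2}{8d(1-w)^2}. \tag{5}$$
The case $z=\zeta$ gives Assumption 2 with this parameter. The case $z=-\zeta$ gives Assumption 1, because classes $1,\dots,d$ have product laws.

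To bound the utility, let $\lambda_S=\lambda|S|/n$. On $S$, the divergence of $\mu_j$ from $\rho_\zeta$ is
$$\lambda_S-\mathbb E_{\mu_j}\ln\Big(1+\zeta\sum_lU_l^S\Big)\ge\lambda_S-\zeta(e^{\lambda_S}-1).$$
Summing over the classes $j\ge1$ and dropping the nonnegative term of class 0 gives
$$f(S)\ \ge\ \frac{2w}{1+w}\big[\lambda_S-\zeta(e^{\lambda_S}-1)\big]. \tag{6}$$

Now set $\lambda=w\le1/2$. Equations (5) and (6) become
$$\sqrt{32d\,\epsilon(w,w)}=2w^2(1+O(w)),\qquad f(V)\ge2w^2(1-O(w)).$$
The quantity $d\,\epsilon(w,w)$ is a continuous increasing function of $w$ alone. So whenever $d\epsilon$ is below an absolute constant, we can solve $\epsilon(w,w)=\epsilon$ and obtain
$$f(V)\ge\big(1-C(d\epsilon)^{1/4}\big)\sqrt{32d\epsilon}.$$
We enlarge $C$ so that the right side is nonpositive for all larger $d\epsilon$.

**Step 3: the gap.** Fix $K$ and $\epsilon$. For every $n$, Steps 1 and 2 provide an $\epsilon$-instance with $n$ modalities and $f(V)\ge\tau(\epsilon)$. Its alphabet does not depend on $n$. Moreover $\Pr(X_i\ne0\mid Y=y)=O_{K,\epsilon}(1/n)$, where $0$ is the all-zero string. For fixed $q$, it follows that $\mathrm{OPT}_q\le q\max_iH(X_i)\to0$ as $n\to\infty$. Hence $\mathrm{Gap}(K,\epsilon,q)\ge\tau(\epsilon)$.

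**Step 4: the regret.** Fix $\epsilon'\in(0,\epsilon)$ and take the instances of Step 3 with parameter $\epsilon'$. We modify them twice. All $o(1)$ terms refer to $n\to\infty$ and are uniform over sets of modalities.

The first modification makes each modality useless by itself. Let $\gamma=n^{-1/2}$, and let $P_{i,y}$ be the law of $X_i$ given $Y=y$. With $\delta_0$ the point mass at the all-zero string, put
$$\nu_{i,y}=\mathrm{Unif}+\frac{1-\gamma}\gamma\,(\delta_0-P_{i,y}).$$
The second term is $o(1)$, so $\nu_{i,y}$ is a probability measure for large $n$. Draw an independent bit $Z$ with $\Pr(Z=1)=\gamma$. If $Z=1$, redraw all modalities independently from the laws $\nu_{i,Y}$. Given any label, $X_i$ now has law $\gamma\,\mathrm{Unif}+(1-\gamma)\delta_0$. So $X_i$ is independent of $Y$.

Conditioning on $Z$ changes any mutual information by at most $H(Z)=o(1)$. In the modified instance, for disjoint $S,S'$,
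$$I(S;S'\mid Y,Z)\le\epsilon',\qquad I(S;S'\mid Z)\le\epsilon'+\gamma\ln K,\qquad I(V;Y\mid Z)\ge(1-\gamma)\tau(\epsilon').$$
It is therefore an $(\epsilon'+o(1))$-instance, and its $n$ modalities have joint utility at least $\tau(\epsilon')-o(1)$.

The second modification adds $n$ decoys. Using fresh independent coins, each decoy equals $Y$ with probability $n^{-2}$ and is blank otherwise. Given $Y$, the decoys are independent of each other and of the original modalities, so Assumption 1 is unaffected. They increase $I(S;S')$ by at most the sum of their entropies, which is $o(1)$. For large $n$ we thus have an $\epsilon$-instance.

Take $q=n$, and suppose that only decoys have been selected so far. Each original modality is independent of $Y$ and the decoys jointly, so its gain is zero. Each unselected decoy has positive gain. Both algorithms therefore select exactly the decoys, and $f(S_n)\le(\ln K)/n$. On the other hand, $\mathrm{OPT}_n\ge\tau(\epsilon')-o(1)$. Letting $n\to\infty$ and then $\epsilon'\to\epsilon$ proves $\mathrm{Reg}(K,\epsilon)\ge\tau(\epsilon)$. ∎

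**Remarks.** The square root does not depend on a skewed label. With $w=d/(K+1)$, the label of Example 2 is uniform. As $\lambda\to0$, equations (5) and (6) give $\epsilon=O_K(\lambda^2)$ and $f(V)=\Omega(\lambda)$, and Steps 3 and 4 apply unchanged.

If Assumption 2 is dropped, we may apply Step 4 to Example 1 with arbitrarily large $\lambda$. The conditional dependence is then $o(1)$ while the regret approaches $\ln K$, as stated after Theorem 3.

### Proof of Corollary 1

For binary $Y$, Proposition 1 gives
$$f(A)f(B)\le\Phi(A)\Phi(B)=\operatorname{tr}(M_AM_B)\le4\,[I(A;B)+I(A;B\mid Y)].$$
For optimality, take Example 2 with $d=1$, $n=2$ and $\lambda=w\to0$, and let $A,B$ be its two modalities. By (6), $f(A)f(B)\ge(1-O(w))\,w^4$. By (5), $I(A;B)+I(A;B\mid Y)\le(1+O(w))\,w^4/4$. ∎

### Proof of Theorem 3

*Part 1.* Parts 1 and 2 of Theorem 1, the latter with $t=2$, give $\mathrm{Gap}\le3\Delta+\epsilon$. For $\epsilon\le1$, this is $O(\ln(1+\sqrt{K\epsilon}))$. For the lower bound, use the first term of $\tau$ when $d\epsilon$ is below a small absolute constant. Otherwise use the second term, which is at least $\ln(1+d\epsilon/2)=\Omega(\ln(1+\sqrt{K\epsilon}))$.

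*Part 2.* Theorems 1 and 2 give $\tau(\epsilon)\le\mathrm{Gap}\le\sqrt{32d\epsilon}+3\epsilon$. Both bounds are $(1+o(1))\sqrt{32d\epsilon}$ as $K\epsilon\to0$.

*Part 3.* The hypothesis implies $d\epsilon\to0$, so Theorem 2 gives the lower bound. For the upper bound, fix $t\ge2$ and let $N=\lceil485\,t^4d\ln^2(e/\epsilon)\rceil$. Corollary 2 and Theorem 1(2) give
$$\mathrm{Reg}(K,\epsilon)\le(1+4/t)\Delta+(2N+1)\epsilon .$$
The ratio of the last term to $\sqrt{d\epsilon}$ is $O\big(t^4\sqrt{d\epsilon\ln^4(e/\epsilon)}\big)$, which tends to zero. Hence $\limsup\mathrm{Reg}(K,\epsilon)/\sqrt{32d\epsilon}\le1+4/t$ for every $t$, and the result follows. ∎
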